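# Nonadaptive group testing with lies: the optimal constant for the $K$-channel model above the square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exactly $t$, or at most $t$, target elements are sought among $n$ elements. A test of a group of any size reports the number of target elements in it, truncated at $K$, and up to $L$ reports may be false. Fix $\kappa>1/2$ and $\delta>0$. We prove that the optimal nonadaptive algorithm has $(2+o(1))\,t\ln n/\ln K$ tests as $t\to\infty$, uniformly for $t^\kappa\le K\le t$, $n\ge 2^t$ and $L\le K^{1-\delta}\ln n$. In this range the leading constant in Zhigljavsky's existence theorem, which is at least $t^2/(4K)$, is thus replaced by the asymptotically optimal constant $2t/\ln K$. The formula fails for $K=t^\kappa$ with $\kappa<1/2$, and it fails for $L\ge K\ln n$.

*Key words:* Group testing, Searching with lies, $K$-channel model, Existence theorems, Multiplicity codes.

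*AMS classification:* 05D40, 94B25, 94B27.

## 1 Introduction

Let $\mathbf X$ be a set of $n$ elements and $T\subset\mathbf X$ an unknown target set. We know either that $|T|=t$ or that $|T|\le t$; all our results hold in both cases. In the $K$-channel model (Du and Hwang, 2000), a test of a set $X\subset\mathbf X$ returns
$$f(X,T)=\min\{K,|X\cap T|\}.$$
The cases $K=1$ and $K=2$ are the binary and the multiaccess channel models. Every $K\ge t$ gives the additive model, so we assume $K\le t$.

A nonadaptive algorithm is a list of test sets chosen in advance. Let $N^*=N^*(n,t,K,L)$ be the least length of an algorithm that determines every $T$ when at most $L$ results are wrong. The sizes of the test sets are not restricted.

Zhigljavsky (2010, Theorem 3) used independent random test sets of a common size to show that, for fixed $t$, $K$ and $L$,
$$N^*\le C\ln n+O(\ln\ln n),\qquad n\to\infty, \tag{1}$$
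where $C$ does not depend on $L$. This leaves open how close $C$ is to the optimum, and whether lies affect the leading term of $N^*$ itself. The constant in (1) satisfies $C\ge t^2/(4K)$; see Section 4.3.

Our main result is Theorem 3. For fixed $\kappa>1/2$ and $0<\varepsilon<1$, all sufficiently large $t$, and all $t^\kappa\le K\le t$, $n\ge2^t$ and $L\ge0$, it gives
$$\max\Big\{(2-\varepsilon)\frac{t\ln n}{\ln K},\ \frac{Lt}{K}\Big\}\ \le\ N^*\ \le\ (2+\varepsilon)\frac{t\ln n}{\ln K}+\frac{Lt}{K^{1-\varepsilon}}. \tag{2}$$
So, to first order as $t\to\infty$, the optimal length is unaffected even by a number of lies proportional to $\ln n$. The threshold for $t$ is very large, and we obtain no improvement for $K=1$ or $K=2$.

The closest work on truncated counts is Kowalski and Pająk (2021). For $L=0$ they construct algorithms with $O((t/K)^2\log^3n+t\operatorname{polylog}n)$ tests. They also prove a lower bound of order $\min\{(t/K)^2,n/K\}+t\log(n/t)/\log K$, and so identify $\sqrt t$ as the critical truncation level. For the additive model without lies, the best published bounds known to us place the coefficient of $\ln n$ between $(2+o(1))t/\ln t$ and $(4+o(1))t/\ln t$; see D'yachkov and Rykov (1981), Poltyrev (1987), and Grebinski and Kucherov (2000). The factor of two arises because random coding takes a union bound over pairs of target sets.

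We avoid this loss by describing $T$ through its power sums, as in BCH codes. The task is then to measure these sums by tests that rarely reach the level $K$, yet carry about $\frac12\log_2K$ bits each. Several ingredients are borrowed.

- Arithmetic in a large field is transferred to the points of a curve, as in Chudnovsky and Chudnovsky (1988).
- The passage to many variables and the reduction modulo small primes follow Kedlaya and Umans (2011).
- Descent along curves and Taylor expansion modulo prime powers are used for fast polynomial evaluation by Bhargava et al. (2022a, 2022b).
- Redundancy is kept small by the multiplicity codes of Kopparty, Saraf and Yekhanin (2014).
- Lemma 4 adapts the detecting matrices of Lindström (1965), in the Fourier form of Bshouty (2009). Lemma 5 is the transpose of the usual local decoder for Reed–Muller codes.

Section 2 contains the lower bounds. Section 3 constructs a sparse integer encoding of almost minimal size. Section 4 turns it into tests that withstand truncation and lies, and discusses particular cases.

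## 2 General bounds

### 2.1 Separating algorithms

A test $X$ *separates* $T$ and $T'$ if $f(X,T)\ne f(X,T')$. An algorithm tolerates $L$ lies if and only if any two admissible target sets are separated by at least $2L+1$ of its tests. It suffices to prove lower bounds for $|T|=t$ and upper bounds for $|T|\le t$.

For a map $\sigma$ from $\mathbf X$ to an abelian group we write $\sigma(T)=\sum_{x\in T}\sigma(x)$. The *weight* of a vector is its number of nonzero entries.

### 2.2 Lower bounds

The following arguments are of a standard kind.

**Theorem 1.** *Let $1\le K\le t<n$. Then*

*(i) $N^*\ge 2t\ln(n/t)/\ln(36K)$;*

*(ii) $N^*\ge Lt/K$;*

*(iii) if $s=\lfloor (t-1)/(2K)\rfloor\ge2$, then $\liminf_{n\to\infty}N^*/\ln n\ge cs^2/\ln s$, where $c>0$ is an absolute constant.*

**Proof.** (i) Let $T$ be a uniformly random $t$-set. The count $\xi=|X\cap T|$ has variance at most its mean $\mu$. Put $Y=\min\{K,\xi\}$. If $\mu\le2K$, then $\operatorname{Var}Y\le\operatorname{Var}\xi\le2K$. If $\mu>2K$, Chebyshev's inequality gives
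$$\operatorname{Var}Y\le K^2\Pr\{\xi<K\}\le4K^2/\mu\le2K.$$
An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Each result therefore has entropy at most $\frac12\ln(36K)$, while $T$ has entropy at least $t\ln(n/t)$.

(ii) Choose at random a $(t-1)$-set $S$ and distinct $x,x'\notin S$. A test separating $S\cup\{x\}$ from $S\cup\{x'\}$ contains one of the two extra elements, say $x$, and at most $K$ elements of $S\cup\{x\}$. By symmetry within $S\cup\{x\}$, this has probability at most $K/t$. Hence $2L+1\le2KN^*/t$.

(iii) Take a separating algorithm of length $N$. A *cover* of $x$ is a set of $s$ other elements that meets every test containing $x$.

Suppose two elements $x,x'$ each have $K+1$ disjoint covers. Choose $K$ covers of each that avoid both elements, and extend their union to a $(t-1)$-set $S$ avoiding both. No test separates $S\cup\{x\}$ from $S\cup\{x'\}$, a contradiction.

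So, with at most one exception, a maximal family of disjoint covers of $x$ has a union $U_x$ of size at most $Ks\le t/2$. This union meets every cover of $x$. Remove the exception and join each $x$ to the elements of $U_x$. The resulting graph has average degree at most $t$, and hence an independent set of size at least $(n-1)/(t+1)$.

The sets of tests containing these elements form an $s$-cover-free family on $N$ points. By Füredi (1996), such a family has at most $s+\binom{N}{\lceil 2(N-s)/(s(s+1))\rceil}$ members. This gives (iii). $\square$

## 3 Existence theorem for sparse encodings

In this section asymptotic notation refers to $t\to\infty$ and is uniform in $n\ge2^t$.

**Theorem 2.** *For large $t$ and $n\ge 2^t$ there are integers $A,M,R$ and maps $\sigma_1,\dots,\sigma_R:\mathbf X\to\{0,\dots,M-1\}^A\subset\mathbb Z^A$ such that*

*(a) $t\le A\le t^{1+o(1)}$, $\ \ln t=o(\ln M)$, $\ \ln M\le t^{o(1)}$, and $RA\ln M\le(1+o(1))\,t\ln n$;*

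*(b) every $\sigma_i(x)$ has weight at most $t^{o(1)}$;*

*(c) for distinct sets $T,T'$ of size at most $t$, we have $\sigma_i(T)\ne\sigma_i(T')$ for at least $t^{-o(1)}\ln n$ indices $i$.*

### 3.1 Specification of the parameters

Put
$$m=\lfloor(\ln t)^{1/6}\rfloor,\qquad h=\lceil t^{1/m}\rceil,$$
and let $D$ be the power of two in $[m^4,2m^4)$. Then $m^5\le\ln h=O(m^5)$ and $t\le h^m\le(1+o(1))t$. Every quantity of the form $h^{O(\ln m)}$ is $t^{o(1)}$.

Let $\Pi$ be the set of primes $p\equiv5\pmod8$ with $h^{1-2/m}<p\le h^{1-1/m}$. Define
$$e_p=\Big\lfloor\frac h{m^2p}\Big\rfloor,\qquad M=\prod_{p\in\Pi}p^{e_p},\qquad U=\lceil4Dh^{2/D}\rceil .$$
By Mertens' theorem for progressions, the sum of $(\ln p)/p$ over primes $p\le y$ with $p\equiv5\pmod 8$ is $\frac14\ln y+O(1)$. Also $e_p\to\infty$ uniformly. Therefore
$$\ln M=(1+o(1))\frac{h\ln h}{4m^3},\qquad \frac{\ln h}{m^4}\le\ln U=O\Big(\frac{\ln h}{m^4}\Big). \tag{3}$$
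Choose a prime $\ell\equiv5\pmod8$ with
$$\tfrac12M\le 8t^2D\,U^{81h}\,\ell\le M. \tag{4}$$
It exists by (3) and the prime number theorem for progressions. Moreover $\ln\ell=(1-o(1))\ln M$, and in particular $\ell>t$.

Let $\theta=2^{1/D}$ and $\mathcal O=\mathbb Z[\theta]$. Modulo a prime congruent to $5$ mod $8$, the number $2$ is a nonsquare and $-1$ is a square, so $Z^{2^j}-2$ is irreducible for every $j$. Thus $\mathcal O/\ell\mathcal O$ is the field $\mathbb F_q$ with $q=\ell^D$.

The *coefficients* of $\sum_{j<D}c_j\theta^j$ are the integers $c_j$, and its *norm* is $\sum|c_j|\theta^j$. The norm is subadditive and submultiplicative. It lies between $\max|c_j|$ and $2D\max|c_j|$.

For a point $z=(z_1,\dots,z_m)$ over a commutative ring, let $E(z)$ be the vector of all monomials in $z$ of total degree at most $h$. Suppose that $\Gamma(Z)$ is a vector of $m$ polynomials of degree at most $k$, and that the nodes $\zeta_0,\dots,\zeta_{hk}$ have invertible differences. For every $\beta$, Lagrange interpolation gives ring elements $c_j$ with
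$$E(\Gamma(\beta))=\sum_{j=0}^{hk}c_j\,E(\Gamma(\zeta_j)). \tag{5}$$

### 3.2 Three reductions

The first reduction passes to a field whose size does not depend on $n$.

**Lemma 1.** *There are $R\le(1+o(1))\ln n/\ln q$ and vectors $\varphi_{i,\pi}(x)$, indexed by $1\le i\le R$, permutations $\pi$ of $\{1,\dots,m\}$ and $x\in\mathbf X$, with the following properties.*

*Each $\varphi_{i,\pi}(x)$ is an $\mathbb F_q$-linear combination of at most $h^3$ vectors $E(z)$ with $z\in\mathbb F_q^m$.*

*For distinct $T,T'$ of size at most $t$, there is a $\pi$ such that $\varphi_{i,\pi}(T)\ne\varphi_{i,\pi}(T')$ for at least $\ln n/(m\ln q)$ indices $i$.*

**Proof.** Let $d=\lceil\ln(n+1)/\ln q\rceil$, so that $d\ge t^{1-o(1)}$. Identify $\mathbf X$ with a set of nonzero elements of $\mathbb F=\mathbb F_{q^d}$. Since $\ell>t$, Newton's identities show that the sums $\sum_{x\in T}x^j$, $1\le j\le t$, determine $\prod_{x\in T}(1-xZ)$, and hence $T$.

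Let $z_\pi(x)\in\mathbb F^m$ have $r$-th coordinate $\prod_{u\le r}x^{(h+1)^{\pi(u)-1}}$. Write $j\le t$ in base $h+1$ with digits $j_1,\dots,j_m$, least significant first. Choose $\pi$ with $j_{\pi(1)}\ge\dots\ge j_{\pi(m)}$. Then $x^j$ is the monomial in $z_\pi(x)$ with exponents
$$j_{\pi(1)}-j_{\pi(2)},\ \dots,\ j_{\pi(m-1)}-j_{\pi(m)},\ j_{\pi(m)}.$$
Their sum is at most $h$. So for $T\ne T'$ there is a $\pi$ with
$$\sum_{x\in T}E(z_\pi(x))\ne\sum_{x\in T'}E(z_\pi(x)). \tag{6}$$

Put $a=\lfloor d/(mh)\rfloor$ and choose a prime $p'\ne\ell$ in $(a,4a)$. Over $\mathbb F_{\ell^2}$, the modular curve $X_0(p')$ has genus $\gamma\le(p'+1)/12$ and at least $(\ell-1)(p'+1)/12$ rational points (Tsfasman, Vlăduţ and Zink, 1982). Regard it as a curve over $\mathbb F_q$. Then $2\gamma\le a$, and there are more than $2d$ rational points. Call one of them $\infty$.

A curve of genus $\gamma$ has a place of every degree at least $4\gamma+3$ (Stichtenoth, 2009, Corollary 5.2.10). Take a place $Q$ of degree $d$ and identify its residue field with $\mathbb F$.

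Let $\mathcal L(j)$ be the space of functions with no pole except one of order at most $j$ at $\infty$. By Riemann–Roch, evaluation at $Q$ maps $\mathcal L(d+a)$ onto $\mathbb F$, and every integer $j\ge a$ occurs as a pole order. Let $y\in\mathcal L(a)$ have pole order $a$. Every function in $\mathcal L(d+a)$ has the form
$$\sum_{0\le r\le d/a}f_ry^r,\qquad f_r\in\mathcal L(2a).$$
Indeed, a pole order above $2a$ can be written as $ra+j$ with $a\le j<2a$, and subtracting one such term lowers it.

Consequently $z_\pi(x)$ is the value at $Q$ of $\Gamma(y)$, where $\Gamma$ has degree at most $2mh$ and coefficients in $\mathcal L(2a)^m$. Apply (5) in $\mathbb F$ with $2mh^2+1\le h^3$ nodes from $\mathbb F_q$, and lift each $c_j$ to $\tilde c_j\in\mathcal L(d+a)$. The vector of functions
$$\Phi_\pi(x)=\sum_j\tilde c_j\,E(\Gamma(\zeta_j))$$
takes the value $E(z_\pi(x))$ at $Q$. Its entries have pole order at most $d+a+2ah\le d+3d/m$.

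Let $R=\lceil d+4d/m\rceil$, and let $\varphi_{1,\pi}(x),\dots,\varphi_{R,\pi}(x)$ be the values of $\Phi_\pi(x)$ at $R$ fixed rational points other than $\infty$. They have the required form. For $\pi$ as in (6), some entry of $\Phi_\pi(T)-\Phi_\pi(T')$ is a nonzero function. It has at most $d+3d/m$ zeros, so it is nonzero at $d/m$ or more of the chosen points. $\square$

The second reduction replaces points over $\mathbb F_q$ by points of small norm.

**Lemma 2.** *For every $z\in\mathcal O^m$, the vector $E(z)$ is congruent modulo $\ell$ to an $\mathcal O$-linear combination of $h^{O(\ln m)}$ vectors $E(z')$, where all coordinates of each $z'\in\mathcal O^m$ have norm less than $U^{81}$.*

**Proof.** Use as nodes the elements of $\mathcal O$ with coefficients in $\{0,\dots,\lfloor h^{2/D}\rfloor\}$. There are more than $h^2$ of them. They are distinct modulo $\ell$ and have norm at most $U/2$.

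Suppose the coordinates of $z$ have norm less than $U^H$, where $81<H\le hm$. Put $k=\lceil\sqrt H\rceil\le h$. Expanding all coefficients in base $U^k$ gives $z=\Gamma(U^k)$, where $\Gamma(Z)=\sum_{j<k}\Gamma_jZ^j$ and the entries of each $\Gamma_j$ have norm less than $2DU^k$. At any node, the coordinates of $\Gamma(\zeta)$ have norm less than
$$2DU^k(1+U/2)^{k-1}\le U^{2k}.$$
Also $2k\le H^{3/4}$. Thus (5), applied modulo $\ell$, replaces $H$ by $H^{3/4}$ and multiplies the number of terms by at most $h^2$.

Reducing the coefficients of the original $z$ modulo $\ell$ makes its coordinate norms less than $2D\ell\le M\le U^{hm}$, by (3) and (4). Hence $O(\ln\ln h)=O(\ln m)$ steps suffice. $\square$

The third reduction gives sparsity. Define the Hasse derivatives $E_\alpha$ by $E(z+w)=\sum_\alpha E_\alpha(z)w^\alpha$, and put
$$\nu=\big\lceil h^m(1+2/m^2)^m/m!\big\rceil,\qquad\text{so that}\qquad t\le m!\,\nu\le(1+o(1))t. \tag{7}$$

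**Lemma 3.** *For each $p\in\Pi$ there is a list of $\nu$ integer vectors such that every $E(z)$, $z\in\mathcal O^m$, is congruent modulo $p^{e_p}$ to an $\mathcal O$-linear combination of $h^{O(\ln m)}$ members of the list.*

**Proof.** Write $e=e_p$ and $s=\lfloor h/p\rfloor+1$. The list consists of
$$E_\alpha(u),\qquad u\in\{0,\dots,p-1\}^m,\quad|\alpha|\le s+e-2,$$
padded with zero vectors. There are at most $p^m(s+e+m)^m/m!$ such pairs $(u,\alpha)$. This is at most $\nu$, because $p(s+e+m)\le h(1+2/m^2)$.

Let $\mathcal O_j=\mathbb Z[2^{1/2^j}]$. Since $\mathcal O_1/p\mathcal O_1$ is a field with $p^2>h$ elements, $\mathcal O_1$ contains $h+1$ nodes whose differences are invertible modulo $p^e$. A point of $\mathcal O_j^m$ has the form $a+2^{1/2^j}b$ with $a,b\in\mathcal O_{j-1}^m$. For $j\ge2$, formula (5) with $\Gamma(Z)=a+Zb$ replaces it by $h+1$ points of $\mathcal O_{j-1}^m$. At the cost of at most $(h+1)^{\log_2D}=h^{O(\ln m)}$ terms, we may therefore assume that
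$$z=a+\sqrt2\,b,\qquad a,b\in\mathbb Z^m.$$

The vector polynomial $E(a+Zb)$ has degree at most $h<sp$. The monic polynomials $(Z-\zeta)^s$, $0\le\zeta<p$, are pairwise comaximal over $\mathbb Z/p^e\mathbb Z$. By the Chinese remainder theorem, $E(a+Zb)$ is a combination, with coefficients in $(\mathbb Z/p^e\mathbb Z)[Z]$, of its Taylor coefficients of orders $j<s$ at these points $\zeta$.

For each $\zeta$ write $a+\zeta b=u+pv$ with $u\in\{0,\dots,p-1\}^m$. Then
$$E(a+(\zeta+W)b)=\sum_\alpha E_\alpha(u)\,(pv+Wb)^\alpha .$$
For $|\alpha|\ge j$, the coefficient of $W^j$ in $(pv+Wb)^\alpha$ is divisible by $p^{|\alpha|-j}$. Modulo $p^e$, only terms with $|\alpha|\le s+e-2$ contribute to the orders $j<s$.

Now substitute $Z=\sqrt2$. The number of members of the list that occur is at most $p(s+e+m)^m\le h(2h^{2/m})^m\le h^4$. $\square$

### 3.3 Proof of Theorem 2

By Lemmas 1 and 2, each $\varphi_{i,\pi}(x)$ is the reduction modulo $\ell$ of a vector
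$$v_{i,\pi}(x)=\sum_j w_jE(z_j)$$
over $\mathcal O$ with $h^{O(\ln m)}\le t$ terms. Here the coordinates of the $z_j$ have norm less than $U^{81}$, and we take the coefficients of the $w_j$ in $[0,\ell)$. For $|T|\le t$, the entries of $v_{i,\pi}(T)$ have norm at most $2t^2D\ell U^{81h}\le M/4$, by (4). Hence
$$v_{i,\pi}(T)\equiv v_{i,\pi}(T')\ (\mathrm{mod}\ M)\ \Longrightarrow\ v_{i,\pi}(T)=v_{i,\pi}(T')\ \Longrightarrow\ \varphi_{i,\pi}(T)=\varphi_{i,\pi}(T'). \tag{8}$$

For each $p\in\Pi$, Lemma 3 expresses $v_{i,\pi}(x)$ modulo $p^{e_p}$ through the list for $p$. The vector of multipliers lies in $(\mathcal O/p^{e_p}\mathcal O)^\nu$ and has weight $h^{O(\ln m)}$. Combine these vectors entrywise over $p$ by the Chinese remainder theorem, and concatenate over $\pi$. The result is an element of
$$(\mathcal O/M\mathcal O)^{m!\nu}\cong(\m athbb Z/M\mathbb Z)^A,\qquad A=Dm!\,\nu .$$
Let $\sigma_i(x)$ be its representative in $\{0,\dots,M-1\}^A$. Its weight is at most $Dm!\,|\Pi|\,h^{O(\ln m)}=t^{o(1)}$, which proves (b).

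The lists do not depend on $x$. Thus a single additive map sends each $\sigma_i(x)$ to $(v_{i,\pi}(x)\bmod M)_\pi$. Since $m\ln q=t^{o(1)}$, property (c) follows from (8) and Lemma 1.

Finally, (7) gives
$$RA\ln M\le(1+o(1))\frac{\ln n}{D\ln\ell}\,Dt\ln M=(1+o(1))\,t\ln n .$$
The rest of (a) follows from (3) and (7). $\square$

## 4 Asymptotic bounds

### 4.1 Representation by binary vectors

We need two ways of representing data by binary vectors. The first is economical. The second spreads the ones at random, which protects against truncation.

**Lemma 4.** *Let $g=2^k\to\infty$. There are a set $I$ of size $(1-o(1))g$, an integer $B=g^{1/2-o(1)}$ and a linear map $\Psi:\mathbb R^g\to\mathbb R^I$ such that every vector of weight at most one in $\{0,\dots,B-1\}^I$ is the image of a binary vector.*

**Proof.** Put $w=\lceil k^{2/3}\rceil$. Let $I$ consist of the words of $\mathbb F_2^k$ whose weight is within $w$ of $k/2$, so that $|I|=(1-o(1))g$.

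For $i\in I$, let $V_i$ be a maximal linear code that contains $i$, is supported inside the support of $i$, and has minimum distance greater than $2w$. By maximality its covering radius on that support is at most $2w$. Thus
$$2^{k/2-w}(k+1)^{-2w}\le|V_i|\le2^{k/2+w}.$$
Every other word of $V_i$ is obtained from $i$ by deleting more than $2w$ ones. Hence $V_i\cap I=\{i\}$.

Index the coordinates of $\mathbb R^g$ by $u\in\mathbb F_2^k$, and define
$$(\Psi c)_j=|V_j^\perp|^{-1}\sum_u(-1)^{j\cdot u}c_u,\qquad j\in I .$$
The character of any $j\notin V_i$ sums to zero on each coset of $V_i^\perp$. The character of $i$ is identically $1$ on half of the $|V_i|$ cosets. The indicator of a union of $v$ of the latter cosets is therefore mapped to $v$ times the $i$-th unit vector. Take $B=\min_i|V_i|/2$. $\square$

**Lemma 5.** *Let $m\ge2$ and $b\le b_0^m$ be positive integers, with $b_0$ an integer, and let $p\ge mb_0$ be prime. There is an additive map $\Theta:\mathbb Z^{p^{m+1}}\to\mathbb F_p^b$ with the following property. For each $y\in\mathbb F_p^b$ of weight at most $\lambda$, there is a random binary vector $c$ such that $\Theta c=y$ always, and each entry of $c$ equals $1$ with probability at most $\lambda p/b$.*

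**Proof.** Choose distinct points $a_1,\dots,a_b$ in $\{0,\dots,b_0-1\}^m\subset\mathbb F_p^m$. Interpolation on this grid gives polynomials $F_j$ of degree at most $m(b_0-1)\le p-2$ with $F_j(a_i)=\delta_{ij}$. Each $F_j$ sums to zero on every line.

For every $j$ with $y_j\ne0$, take a uniformly random line $\Lambda_j$ through $a_j$. Put
$$\omega=-\sum_jy_j\mathbf 1_{\Lambda_j\setminus\{a_j\}} .$$
Then $\sum_u\omega(u)F_j(u)=y_j$ for all $j$.

For $(u,v)\in\mathbb F_p^m\times\mathbb F_p$, let $c_{u,v}=1$ exactly when $\omega(u)=v\ne0$. Define $(\Theta c)_j=\sum_{u,v}c_{u,v}\,vF_j(u)$. A given point other than $a_j$ lies on $\Lambda_j$ with probability $(p-1)/(p^m-1)\le p/b$, which gives the stated bound. $\square$

### 4.2 Asymptotics for $N^*$

**Theorem 3.** *Let $1/2<\kappa\le1$ and $0<\varepsilon<1$. There is a $t_0=t_0(\kappa,\varepsilon)$ such that, for all $t\ge t_0$, $t^\kappa\le K\le t$, $n\ge2^t$ and $L\ge0$,*
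$$\max\Big\{(2-\varepsilon)\frac{t\ln n}{\ln K},\ \frac{Lt}{K}\Big\}\le N^*(n,t,K,L)\le(2+\varepsilon)\frac{t\ln n}{\ln K}+\frac{Lt}{K^{1-\varepsilon}} .$$

**Proof.** The lower bounds follow from Theorem 1. For the upper bound fix
$$\eta=\min\{\varepsilon/40,\ (2\kappa-1)/3\}.$$
The estimates below are uniform in $K$ and $n$.

Say that $T$ *overloads* a test $X$ if $|X\cap T|\ge K$. Call $X$ *good* for $T,T'$ if neither set overloads it and $|X\cap T|\ne|X\cap T'|$. A good test separates the two sets.

We build one block of tests for each index $i$ of Theorem 2. A block contains main tests and a much smaller number of check tests.

*Step 1: main tests.* Let $g$ be the power of two in $(Kt^{-4\eta}/2,\,Kt^{-4\eta}]$, and take $I,B,\Psi$ from Lemma 4. Apply Theorem 2 to $2n$ elements; note that $R\le\ln n$. Write the entries of $\sigma_i(x)$ in base $B$ to obtain
$$\tau_i(x)\in\{0,\dots,B-1\}^{A'},\qquad A'=A\lceil\ln M/\ln B\rceil .$$
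These vectors have weight at most some $\lambda=t^{o(1)}$, and they inherit property (c). By (a),
$$t\le A'\le t^{1+o(1)},\qquad RA'\le(2+o(1))\frac{t\ln n}{\ln g}. \tag{9}$$

For each $i$, place the $A'$ coordinates by a random injection into $\lceil A'/|I|\rceil$ copies of $I$. A nonzero digit of $\tau_i(x)$ is *lost* if another nonzero digit of the same vector is placed in the same copy. Two coordinates share a copy with probability at most $g/t\le t^{-4\eta}$.

By averaging and Markov's inequality, we can fix the injections and keep $n$ elements, each having at most
$$2R\lambda^2t^{-4\eta} \tag{10}$$
lost digits over all blocks. From now on $\mathbf X$ is this set of $n$ elements.

Replace the lost digits by zero. Each copy of $I$ then holds a vector of weight at most one. Represent it by Lemma 4, using the zero vector for zero. The concatenation $c_i(x)$ of these binary vectors specifies which main tests of block $i$ contain $x$.

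Block $i$ has $(1+o(1))A'$ main tests, and each element lies in at most $\lambda g$ of them. There is a linear map $\Psi_i$, independent of $x$, such that
$$\tau_i(x)=\Psi_ic_i(x)+r_i(x), \tag{11}$$
where $r_i(x)$ consists of the lost digits.

Let $\mathcal W_i$ be the set of integer vectors of the form $\Psi_ic+r$, where $c$ and $r$ are integer vectors of weight at most $2t^{1-3\eta}$ with entries in $[-t^2,t^2]$. Then
$$\ln|\mathcal W_i|=O(t^{1-3\eta}\ln t). \tag{12}$$
The check tests will only have to detect differences in this set.

*Step 2: linear checks.* With $m$ as in Section 3.1, put
$$b=\lceil t^{1+\eta}/K\rceil,\qquad b_0=\lceil b^{1/m}\rceil,\qquad\rho=\lceil Kt^{-2\eta}\rceil .$$
Let $\Pi'$ be the set of primes in $[mb_0,2mb_0]$. Their product exceeds $t^2$ by the prime number theorem, since $b_0\ge t^{\eta/m}$ and $t^{\eta/m}/\ln t\to\infty$. Both $|\Pi'|$ and each $p\in\Pi'$ are $t^{o(1)}$, and $p^{m+1}\le b\,t^{o(1)}$.

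For each $i$ and each $p\in\Pi'$ we find $\rho$ linear maps $H:\mathbb F_p^{A'}\to\mathbb F_p^b$ that do not increase weight and have the following property:

> $(*)$ If $\Delta\in\mathcal W_i$ is nonzero modulo $p$, then $H\Delta\ne0$ for at least $\rho/2$ of the maps.

To choose one map, send each unit vector independently to a uniformly random multiple of a uniformly random unit vector of $\mathbb F_p^b$. Suppose that $\Delta\bmod p$ has weight $k\ge1$, and put $k'=\min\{k,\lfloor b/p\rfloor\}$. If its support is sent to $J$ distinct positions, then $H\Delta=0$ with conditional probability $p^{-J}$. Each of the first $k'$ support coordinates repeats an earlier position with conditional probability at most $1/p$. Hence
$$\Pr\{H\Delta=0\}\le(2/p)^{k'}.$$
Among $\rho$ independent maps, at least half annihilate $\Delta$ with probability at most $2^\rho(2/p)^{k'\rho/2}\le e^{-k'\rho}$.

Take a union bound over all residue vectors of weight at most $b/p$, and over the remaining members of $\mathcal W_i$. Property $(*)$ fails with probability at most
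$$\sum_{k\ge1}(A'p\,e^{-\rho})^k+|\mathcal W_i|\,e^{-\rho\lfloor b/p\rfloor}.$$
This is less than $1$, by (12) and the bounds $\rho\ge t^{1/4}$ and $\rho\lfloor b/p\rfloor\ge t^{1-\eta-o(1)}$. Fix maps satisfying $(*)$.

*Step 3: check tests.* For each triple $(i,p,H)$ add a *batch* of $p^{m+1}$ tests to block $i$. The membership vector of $x$ in this batch is drawn by Lemma 5 with $y=H\tau_i(x)$. All these draws are independent.

A fixed set $T$ with $|T|\le t$ overloads some test of a given batch with probability at most
$$p^{m+1}\binom tK\Big(\frac{\lambda p}b\Big)^K\le t^2\,(e\lambda p\,t^{-\eta})^K\le e^{-K}.$$
There are $G=R|\Pi'|\rho\le t\ln n$ batches in all. Put $S=\lceil4t\ln n/K\rceil$. The probability that $T$ overloads tests in $S$ or more batches is at most
$$\binom GSe^{-KS}\le(te^{-K})^S\le e^{-KS/2}\le n^{-2t}.$$
There are fewer than $n^{2t}$ sets $T$. We can therefore fix the draws so that every $T$ overloads tests in fewer than $S$ batches.

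Each block has at most $\rho b\,t^{o(1)}=t^{1-\eta+o(1)}=o(A')$ check tests. Since $t\le K^2$, we have $\ln g\ge(1-8\eta-o(1))\ln K$. By (9), the total number of tests is
$$N_0\le\frac{2+o(1)}{1-8\eta}\cdot\frac{t\ln n}{\ln K}\le(2+\varepsilon)\frac{t\ln n}{\ln K}. \tag{13}$$

*Step 4: separation.* Let $T\ne T'$ have size at most $t$, and put $\Delta_i=\tau_i(T)-\tau_i(T')$. By (c), $\Delta_i\ne0$ in at least $t^{-o(1)}\ln n$ blocks. Discard two kinds of blocks.

- Blocks in which the elements of $T\cup T'$ have more than $t^{1-3\eta}$ lost digits. By (10), there are at most $t^{-\eta+o(1)}\ln n$ of them.
- Blocks in which more than $\rho/4$ batches contain a test overloaded by $T$ or $T'$. There are at most $8S/\rho=O(t^{1+2\eta}K^{-2}\ln n)=O(t^{-\eta}\ln n)$ of them. This is the step that requires $\kappa>1/2$.

Since $\eta$ is fixed, at least $t^{-o(1)}\ln n$ blocks with $\Delta_i\ne0$ remain. We claim that each has at least $\min\{t^{1-3\eta},\rho/4\}$ good tests.

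Suppose such a block has fewer than $t^{1-3\eta}$ good main tests. Counting incidences shows that at most $2t\lambda g/K\le t^{1-3\eta}$ of its main tests are overloaded by $T$ or $T'$. Hence $c_i(T)-c_i(T')$ has weight at most $2t^{1-3\eta}$, and (11) gives $\Delta_i\in\mathcal W_i$.

The entries of $\Delta_i$ have absolute value at most $t^2$, so $\Delta_i$ is nonzero modulo some $p\in\Pi'$. By $(*)$, at least $\rho/4$ batches have $H\Delta_i\ne0$ and no overloaded test. In each of them, $\Theta$ maps the difference of the two count vectors to $H\Delta_i$. The count vectors therefore differ, and the batch contains a good test. This proves the claim.

In total, the number of good tests is at least
$$Kt^{-3\eta-o(1)}\ln n\ \ge\ Kt^{-4\eta}\ln n\ \ge\ d_0,\qquad\text{where } d_0=K^{1-8\eta}\ln n .$$
Repeat the whole algorithm $\lfloor2L/d_0\rfloor+1$ times. Every pair of target sets is then separated more than $2L$ times. By (13), the length is at most
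$$N_0+\frac{2LN_0}{d_0}\le(2+\varepsilon)\frac{t\ln n}{\ln K}+\frac{Lt}{K^{1-\varepsilon}} .\qquad\square$$

**Corollary 1.** *Fix $1/2<\kappa\le1$ and $\delta>0$. As $t\to\infty$, uniformly for $t^\kappa\le K\le t$, $n\ge2^t$ and $0\le L\le K^{1-\delta}\ln n$,*
$$N^*(n,t,K,L)=(2+o(1))\frac{t\ln n}{\ln K}. \tag{14}$$

**Proof.** Apply Theorem 3 with arbitrarily small $\varepsilon<\delta$. The last term of the upper bound is at most $K^{\varepsilon-\delta}t\ln n=o(t\ln n/\ln K)$. $\square$

Only good tests were counted in Step 4. The upper bound therefore remains valid if, in addition to the $L$ lies, every overloaded test returns an arbitrary answer.

### 4.3 Particular cases

#### 4.3.1 Truncation at $K=\lceil t^\kappa\rceil$, $1/2<\kappa<1$

For $|T|=t$, the union bound behind (1) includes the order of $n^{t+1}$ pairs of target sets that differ by one exchange. The bound for $|T|\le t$ includes them too. By the proof of Theorem 1(ii), a random test separates such a pair with probability at most $2K/t$. As $n\to\infty$, this probability is also at most $1/2+o(1)$. Hence the constant in (1) satisfies, for every $K\le t$,
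$$C\ge\frac{t+1}{-\ln(1-\min\{2K/t,\,1/2\})}\ge\frac{t^2}{4K}.$$
In the present case the right-hand side has order $t^{2-\kappa}$. Corollary 1 shows that the optimal coefficient of $\ln n$ is $(2+o(1))\,t/(\kappa\ln t)$.

#### 4.3.2 Additive model ($K\ge t$)

For exactly $t$ target elements, Zhigljavsky (2010) obtains $C=(t+1)/\ln2$. Corollary 1 gives the coefficient $(2+o(1))\,t/\ln t$, with up to $t^{1-\delta}\ln n$ lies. Truncating the counts at $t^\kappa$, $\kappa>1/2$, thus multiplies the optimal number of tests by $1/\kappa+o(1)$ when $L$ is fixed.

#### 4.3.3 Limits of the range

If $K\le t^\kappa$ with fixed $\kappa<1/2$, Theorem 1(iii) forces a coefficient of order at least $t^{2-2\kappa}/\ln t$, so (14) fails. If $L\ge K\ln n$, Theorem 1(ii) gives $N^*\ge t\ln n$, and (14) fails again. The exponents in the conditions on $K$ and $L$ in Corollary 1 are therefore best possible. We do not determine the optimal constant for $K\le t^{1/2+o(1)}$, a range that includes the binary and multiaccess channel models.
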